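# Remeshing-Invariant ReLU Simplicial Networks Are Sampled Euler Characteristic Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial message passing with vertex coordinates can tell any two meshes apart, including two meshes of the *same* shape. We determine what such a network can compute when its output must depend on the shape alone. For ReLU networks of arbitrary depth and width, with sum pooling and an MLP head, acting on closed manifolds of dimension at least two, we show that (i) every remeshing-invariant network equals an MLP applied to finitely many samples of the integrated Euler Characteristic Transform (ECT), and (ii) every such function is computed by a network whose depth is twice the dimension. The equality is exact, and one set of samples serves all meshes of all sizes. For linear readouts, we extend the classification to arbitrary complexes of positive codimension. As consequences, no remeshing-invariant ReLU network is complete, and on surfaces, summed sender-only messages with barycenter features compute no shape information beyond the Euler characteristic.

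## 1 Introduction

Wang and Rieck (2026) recently gave an expressivity theory for simplicial message passing on embedded complexes. Their Geometric Simplicial Weisfeiler–Lehman (GSWL) test determines a mesh together with its coordinates, and their networks reproduce sampled values of the Euler Characteristic Transform (ECT) on any finite family of meshes. These two results concern different notions of equality. GSWL identifies the *triangulation*, whereas the ECT identifies the *shape*, i.e., the subset of $\mathbb R^d$ that the mesh occupies.

Most learning targets depend only on the shape, and trained topological models often fail once a triangulation is refined (Schmidt et al., 2026). It is therefore natural to ask which functions of the shape a message-passing network can compute. Finite families cannot answer this, because every function on a finite family can be interpolated. They also do not explain why the ECT, among all complete shape descriptors, should be the right yardstick. We show that for ReLU networks the ECT is forced. No Euclidean symmetry is assumed, and the sampling directions arise from piecewise linearity.

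**Our contributions.** We call a network *remeshing-invariant* if it gives equal outputs on meshes of equal shape. Our results are:

1. **Exact characterization:** On closed $k$-manifolds in $\mathbb R^d$ with $k\ge2$, remeshing-invariant ReLU simplicial networks compute precisely the MLPs of finitely many integrated ECT samples (Theorem 2). Only the final output is assumed invariant. Hidden states and pooled features may depend on the mesh.
2. **Arbitrary complexes:** On complexes of dimension less than $d$, an invariant linear readout is a sum of ECT functionals of topological strata, a topological constant, and explicit terms on strata of dimension zero and one (Theorem 1).
3. **Consequences for architectures:** Invariant ReLU networks are universal approximators on compact families, but never complete (Corollary 1). On surfaces, the update rule of Wang and Rieck with ReLU maps and coordinate, midpoint, and centroid features is invariant only when it computes a function of $\chi$ (Theorem 3). Letting messages depend on the receiver removes this obstruction (Proposition 1).

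**Related work.** Message-passing simplicial networks are due to Bodnar et al. (2021), and Eitan et al. (2025) exhibited topological properties that higher-order message passing misses. The ECT was introduced by Turner et al. (2014) and is injective on shapes in every dimension (Ghrist et al., 2018; Curry et al., 2022). Its integrated form is due to Crawford et al. (2020). Röell and Rieck (2024) and Blaser et al. (2026) feed finitely many of its directions to a neural network. The closest result to ours is the finite-family realization theorem of Wang and Rieck (2026), for which we supply a uniform version and a converse.

Our theorems follow the tradition of Hadwiger's classification of rigid-motion-invariant valuations, recently extended to polytopes by Knoerr (2026), and of the characterizations of $\chi$ among locally determined invariants (Levitt, 1992; Yu, 2009; Bloch, 2010). Several ideas in the proofs have earlier sources. Lemma 5 is modeled on Crofton representations of metrics that are additive along lines (Ambartzumian, 1976). Our treatment of the constant term uses suspensions as test spaces, in the spirit of Bloch (2010), and a known eigenvector argument (see Knill, 2018). Theorem 3 exploits the local linearity that makes ReLU sum aggregation non-injective (Amir et al., 2023).

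> Earlier work shows that message passing *can* compute the ECT on finitely many meshes. We show that on closed manifolds, a ReLU network that ignores the triangulation can compute *nothing else*.

## 2 Background

### 2.1 Simplicial complexes and remeshing

Fix $2\le k<d$. All complexes are finite and have dimension at most $k$. A map $x\colon\operatorname{vert}(K)\to\mathbb R^d$ extends affinely to $|K|$, and so assigns coordinates to every subdivision of $K$. It is an *embedding* if this extension is injective. Its image is then the *support*, and $K$ is *embeddable*. We call $(K,x)$ *admissible* if $x$ is a limit of embeddings. A point $q\in\mathbb R^d$ also denotes the constant map with value $q$.

We write $\operatorname{sd}K$ for the barycentric subdivision and $\operatorname{lk}\sigma$ for the link. A *closed $k$-manifold* is a nonempty complex, not necessarily connected, whose vertex links are piecewise linear (PL) $(k-1)$-spheres.

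A function of embedded complexes is *remeshing-invariant* if it depends only on the support. If it is also continuous in $x$, then subdividing an admissible pair does not change its value.

### 2.2 The Euler characteristic transform

For $\nu\in S^{d-1}$, let $t_\nu(\sigma)=\max_{v\in\sigma}\nu\cdot x_v$. The ECT and its *integrated samples* are
$$
\mathrm{ECT}(K,x)(\nu,t)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\mathbf 1\{t_\nu(\sigma)\le t\},
$$
$$
S_{\nu,t}(K,x)=\int_{-\infty}^t\mathrm{ECT}(K,x)(\nu,s)\,ds=\sum_{\sigma\in K}(-1)^{\dim\sigma}\operatorname{ReLU}(t-t_\nu(\sigma)).
$$
The first quantity is the Euler characteristic of $\{p\in|K|:\nu\cdot x(p)\le t\}$, so both are invariant under subdivision for every $x$. We integrate because ECT values jump as $x$ varies, while networks are continuous.

Fix one unit vector $\nu$ from each antipodal pair. A *weight* $\gamma=(\gamma_\nu)$ is a family of right-continuous step functions on $\mathbb R$, each with finitely many steps and all but finitely many of them zero. With $H_a(t)=\mathbf 1\{a\le t\}-\mathbf 1\{0\le t\}$, the *ECT functional* of $\gamma$ is
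$$
E_\gamma(K,x)=\sum_\nu\int\gamma_\nu(t)\sum_{\sigma\in K}(-1)^{\dim\sigma}H_{t_\nu(\sigma)}(t)\,dt .
$$
The inner sum equals $\mathrm{ECT}(K,x)(\nu,t)-\chi(K)\mathbf 1\{0\le t\}$. In particular, $E_\gamma(K,0)=0$.

**Lemma 1 (Weights and samples).** *On closed $k$-manifolds, $\chi$ and every $E_\gamma$ are linear combinations of finitely many $S_{\nu,t}$.*

### 2.3 ReLU simplicial networks

A map is *PL* if it is continuous and affine on each relatively open cell of a finite hyperplane arrangement. These are exactly the maps computed by ReLU MLPs (Arora et al., 2018).

**Definition 1.** A *ReLU simplicial network* of depth $L$ initializes $h_\sigma^{(0)}$ by a symmetric PL function of $(x_v)_{v\in\sigma}$ and computes
$$
h^{(\ell+1)}_\sigma=\mu_\ell\Big(h_\sigma^{(\ell)},\sum_{\tau\in\partial\sigma}\phi_\ell(h_\sigma^{(\ell)},h_\tau^{(\ell)}),\sum_{\tau\in\operatorname{coface}(\sigma)}\psi_\ell(h_\sigma^{(\ell)},h_\tau^{(\ell)})\Big),
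$$
$$
z(K,x)=\sum_{\sigma\in K}\Psi(h_\sigma^{(L)})\in\mathbb R^m,\qquad F(K,x)=\rho(z(K,x))\in\mathbb R .
$$
All maps are PL, and all except the *head* $\rho$ may depend on $\dim\sigma$.

Theorems 1 and 2 use only that each summand of $z$ is PL in $x$ and is determined by a neighborhood of bounded radius. They therefore also cover upper and lower adjacencies, and mean or max aggregation over neighbors.

## 3 Collapsing message passing

Our first step removes the depth. We move almost all vertices of a fine subdivision onto the old vertices, so that no receptive field sees coordinates from more than one old simplex.

**Definition 2 (Local functional).** A functional $G$ is *local* if
$$
G(K,x)=c(K)+\sum_{\sigma\in K}f_\sigma(x|_\sigma),
$$
where $f_\sigma$ is a symmetric PL function determined by $\dim\sigma$ and the isomorphism type of $\operatorname{lk}\sigma$.

We always normalize $f_\sigma$ to vanish when one of its arguments is $0$. By Möbius inversion this is possible in exactly one way:
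$$
f_\sigma(x|_\sigma)=\sum_{A\subseteq\sigma}(-1)^{|\sigma\setminus A|}\,G(K,x\mathbf 1_A),\qquad c(K)=G(K,0). \tag{1}
$$
We call $f_\sigma$ the *component* at $\sigma$.

For $w\in|K|$, let the *label* of $w$ be the set of vertices $v$ whose barycentric coordinate $b_v(w)$ is maximal. Let $x^*_w$ be the mean of $x_v$ over this set.

**Lemma 2 (Collapse).** *For $r\ge1$, the pair $(\operatorname{sd}^rK,x^*)$ is a limit of subdivisions of $(K,x)$. If $r$ is large in terms of $L$ and $k$, then $G(K,x)=z(\operatorname{sd}^rK,x^*)$ is local.*

We call $G$ the *collapse* of $z$. Formula (1) evaluates it on self-intersecting meshes, about which remeshing invariance says nothing directly. The next lemma closes this gap.

**Lemma 3 (Extension).** *Let $K$ be embeddable. If a sum of PL functions, each depending on the coordinates of one simplex, vanishes on all embeddings of $K$, then it vanishes for every $x$.*

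## 4 Linear readouts and their expressivity

Let $\mathcal K$ be a class of embeddable complexes that is closed under isomorphism and subdivision. Subdividing a single edge gives a functional equation for the components.

**Lemma 4 (Edge splitting).** *Let $G$ be local on $\mathcal K$ and invariant under subdivision for every $x$.*

*(a) The component at a $j$-simplex depends only on $j$ and the PL type $\Lambda$ of its link. Denote it by $f_{j,\Lambda}$.*

*(b) For $j\ge1$, the function $f=f_{j,\Lambda}$ satisfies*
$$
f(u,v,y)=f(u,w,y)+f(w,v,y)-f(w,w,y)\qquad\text{for } w\in[u,v],\ y\in(\mathbb R^d)^{j-1}. \tag{2}
$$

*(c) If $\Lambda=S^0*\Lambda'$ is a suspension, with $\Lambda'$ possibly empty, then $f_{j,\Lambda}(w,y)=-f_{j+1,\Lambda'}(w,w,y)$.*

The directions of the ECT appear when we solve this equation.

**Lemma 5 (Rigidity).** *Let $f\colon(\mathbb R^d)^{j+1}\to\mathbb R$ be symmetric and PL, vanish when an argument is $0$, and satisfy (2). If $j\ge2$, there is a weight $\gamma$ with*
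$$
f(p_0,\dots,p_j)=\sum_\nu\int\gamma_\nu(t)\prod_{i=0}^jH_{\nu\cdot p_i}(t)\,dt. \tag{3}
$$
*If $j=1$, the same holds after subtracting $N(p_1-p_0)-N(p_0)-N(p_1)$ for some even, positively homogeneous PL function $N$.*

For a PL type $\Lambda$ that is not a suspension, the *stratum* $K_{j,\Lambda}$ is the subcomplex generated by the $j$-simplices with link of type $\Lambda$. A closed manifold is its own only stratum. A manifold with boundary has the boundary as a second one.

**Theorem 1 (Linear readouts).** *Let the pooled output $z$ of a ReLU simplicial network be remeshing-invariant on $\mathcal K$. Then, for all $K\in\mathcal K$ and all embeddings $x$,*
$$
z(K,x)=c(K)+\sum_{j,\Lambda}Z_{j,\Lambda}(K_{j,\Lambda},x),\qquad
Z_{j,\Lambda}=\begin{cases}E_\gamma&j\ge2,\\ E_\gamma+\sum_{\text{edges }uv}N(x_u-x_v)&j=1,\\ \sum_{\text{vertices }v}g(x_v)&j=0.\end{cases}
$$
*Here $c(K)$ depends only on the PL type of $K$. The weight $\gamma$, the even positively homogeneous PL function $N$, and the PL function $g$ depend only on the network and on $(j,\Lambda)$.*

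The length term is needed. The $\ell^\infty$-length of a curve in $\mathbb R^3$ is invariant, but $\|e\|_\infty$ is not a finite combination of functions $|\nu\cdot e|$, because it bends along only part of the plane $e_1=e_2$.

## 5 Equivalence with the Euler characteristic transform

### 5.1 Exact characterization on closed manifolds

**Proposition 1 (Uniform realization).** *Any finite list of samples $S_{\nu,t}$ is the pooled output, on all complexes of dimension at most $k$, of one ReLU simplicial network of depth $2k$. It uses only vertex coordinates, boundary messages, and two channels per direction.*

Our main result is the converse, with an arbitrary head.

**Theorem 2 (Characterization).** *Let $2\le k<d$. For a real function $F$ on embedded closed $k$-manifolds in $\mathbb R^d$, the following are equivalent.*

*(i) $F$ is remeshing-invariant and is computed by a ReLU simplicial network.*

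*(ii) There are finitely many pairs $(\nu_1,t_1),\dots,(\nu_J,t_J)$ and a ReLU MLP $\Theta$ such that*
$$
F=\Theta(S_{\nu_1,t_1},\dots,S_{\nu_J,t_J}).
$$

*Proof sketch.* Theorem 1 does not apply directly, since the head may discard mesh-dependent parts of $z$. We probe the network by adding tiny tori to the input. This shows that some active affine piece of the head ignores every change in $z$ caused by remeshing such a torus. Modulo these changes, Theorem 1 applies near each point of $\mathbb R^d$, and the resulting weights glue to a single weight $\gamma$. Hence $\chi$ and $E_\gamma$ determine $F$ up to finitely many choices. Finally, we shrink the input to a point while growing tori that keep $E_\gamma$ fixed. By continuity, $F$ does not change. Appendix A gives the full argument.

In particular, depth beyond $2k$ and coboundary messages add no remeshing-invariant function.

### 5.2 Completeness and approximation

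GSWL and the full ECT are both complete invariants. No invariant ReLU network shares this property.

**Corollary 1.** *(a) No finite collection of ReLU simplicial networks that are remeshing-invariant on closed $k$-manifolds separates all boundaries of $(k+1)$-simplices in $\mathbb R^d$.*

*(b) On a compact set of embeddings of finitely many closed $k$-manifolds, every continuous remeshing-invariant function is a uniform limit of such networks.*

### 5.3 Sender-only messages do not suffice

Call a network *sender-only* if $\phi_\ell$ and $\psi_\ell$ ignore their first argument and $h^{(0)}_\sigma$ depends only on the dimension and barycenter of $\sigma$. This is the update rule of Wang and Rieck (2026) with ReLU maps, under their minimal initialization or with midpoint and centroid features.

**Theorem 3 (Sender-only networks).** *If a sender-only ReLU simplicial network is remeshing-invariant on closed surfaces in $\mathbb R^d$, then its output is a function of $\chi$.*

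Such networks fit ECT values on any finite family, yet they cannot compute even one $S_{\nu,t}$ on all surfaces.

### 5.4 Limitations

Our results concern exact invariance and global sum pooling. They do not cover operations that are not PL, such as LayerNorm or Euclidean length and area features. This restriction is necessary, since total area is remeshing-invariant and is not PL in the coordinates. Theorems 2 and 3 assume invariance on disconnected inputs as well, whereas Theorem 1 applies to any class $\mathcal K$, such as the embeddable spheres. We do not treat full-dimensional complexes, and we give no bound on the number of samples in terms of the network size.

## 6 Conclusion

On closed manifolds, remeshing-invariant ReLU message passing and MLPs on integrated ECT samples are the same class of functions. The ECT is thus singled out by three properties of the model: locality, piecewise linearity, and independence of the triangulation. Two questions remain open. The first is whether approximate invariance forces a network to be close to this class. The second is which invariants appear once lengths and areas are admitted as features.

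## A Full proofs

We use four known facts.

- **(F1)** PL homeomorphic complexes have isomorphic subdivisions, and a subdivision of a subcomplex extends to the whole complex. If a $j$-simplex of a subdivision has its interior in the interior of an $i$-simplex $\sigma$, its link is PL homeomorphic to $S^{i-j-1}*\operatorname{lk}\sigma$ (Rourke and Sanderson, 1972).
- **(F2)** Every subdivision of $K$ is refined by an iterated derived subdivision (Zeeman, 1963, Chapter 1). Hence, if $K$ is PL homeomorphic to an embeddable complex, $\operatorname{sd}^rK$ is embeddable for all large $r$.
- **(F3)** The $n$-th edgewise subdivision of $K$ has simplices of diameter $O(1/n)$ and vertex degrees bounded independently of $n$ (Edelsbrunner and Grayson, 2000).
- **(F4)** For $j\le d$, a linear space of real $j\times d$ matrices of rank less than $j$ has dimension at most $(j-1)d$ (Flanders, 1962).

The *mixed difference* of a function over pairs $(a_0,b_0),\dots,(a_j,b_j)$ is the alternating sum of its values over the $2^{j+1}$ choices of one point from each pair. Vector-valued functionals are treated one coordinate at a time.

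### Proof of Lemma 1

Both functionals are sums of terms $\sum_\sigma(-1)^{\dim\sigma}g(t_\nu(\sigma))$ with $g$ PL. Every such $g(a)$ is a linear combination of functions $\operatorname{ReLU}(t-a)$ and $\operatorname{ReLU}(a-t)$. The first kind gives $S_{\nu,t}$. For the second kind, use
$$
g\big(\max_{v\in\sigma}a_v\big)=\sum_{\emptyset\ne\tau\subseteq\sigma}(-1)^{\dim\tau}g\big(\min_{v\in\tau}a_v\big),\qquad \sum_{\sigma\supseteq\tau}(-1)^{\dim\sigma}=(-1)^k .
$$
The second identity holds because links are spheres. Together they show that the second kind gives $(-1)^kS_{-\nu,-t}$. ∎

### Proof of Lemma 2

For $r=1$, the map $x^*$ is the barycentric subdivision of $x$. On each simplex of $\operatorname{sd}K$, the barycentric coordinates have a fixed weak order. So for $r\ge1$, the labels of the vertices of a simplex $\eta\in\operatorname{sd}^rK$ are nested, and the barycenter of $\eta$ has the smallest of these labels. A derived subdivision may place the new vertex anywhere in the interior of $\eta$. Letting it tend to a vertex with smallest label proves the first claim by induction.

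The *field* of $\eta$ is the set of simplices within $L$ steps of $\eta$ in the Hasse diagram. Choose $r$ so that every $b_v$ varies by less than $1/(k+1)$ on each field. If $v$ belongs to the label of a vertex of the field, then $b_v\ge1/(k+1)$ at that vertex, so $b_v>0$ on the whole field.

Now apply (1) to an arbitrary nonempty set $\sigma$ of vertices. The summand of $\eta$ contributes only if every $v\in\sigma$ occurs in a label in its field. In that case $\sigma$ is a simplex and the field lies in its open star. So the component vanishes for $\sigma\notin K$, and otherwise it is determined by the closed star $\sigma*\operatorname{lk}\sigma$. It is symmetric because permutations of $\sigma$ are automorphisms of this star. ∎

### Proof of Lemma 3

Decompose the sum as in (1). Suppose that some component is nonzero, and let $\sigma$ be maximal with $f=f_\sigma\ne0$. Put $j=\dim\sigma$. By maximality, mixed differences of the sum in the vertices of $\sigma$ equal those of $f$. Every affinely independent tuple is the restriction to $\sigma$ of an embedding, and embeddings form an open set. So all small mixed differences of $f$ vanish near such a tuple.

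Let $B$ be the set of tuples with no neighborhood on which all mixed differences of $f$ vanish. Along a cell of an arrangement for $f$, the germ of $f$ is constant up to translation and additive constants. Thus $B$ is a finite union of cells.

Each such cell consists of affinely dependent tuples. This condition is algebraic and homogeneous, so it also holds on the linear span of the cell. Applying (F4) to the matrices $(p_i-p_0)_{i=1}^j$ shows that the cell has codimension at least $d\ge j+1$. For generic pairs $(a_i,b_i)$, the $(j+1)$-dimensional box $\prod_i[a_i,b_i]$ therefore meets $B$ in finitely many points.

Cut the box into a fine grid. Its mixed difference is the sum of those of the small boxes. A small box disjoint from $B$ contributes zero, by compactness and further cutting. The others are bounded in number, and their contributions tend to zero by continuity. So the mixed difference vanishes for generic pairs, and hence for all pairs. Taking every $a_i=0$ gives $f=0$, a contradiction. The sum is therefore constant, and so it is zero. ∎

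### Proof of Lemma 4

*(a)* Let $\tau$ be a $j$-simplex. Extend a given subdivision of $\operatorname{lk}\tau$ to the full subcomplex on the vertices outside $\tau$, and then to $K$ by joining with faces of $\tau$. For $A\subseteq\tau$, the map $x\mathbf 1_A$ vanishes on all new vertices. By (1) and invariance, the component at $\tau$ is unchanged. Now apply (F1).

*(b)* Give the vertices $v_0,v_1,v_2,\dots,v_j$ of $\tau$ the coordinates $u,v,y$, and give all other vertices the coordinate $0$. Split the edge $v_0v_1$ at a new vertex with coordinate $w$. Both halves of $\tau$ have link $\Lambda$, and their common facet has link $S^0*\Lambda$. Write $f'=f_{j-1,S^0*\Lambda}$.

The value of $G$ is independent of $w\in[u,v]$, including the endpoints by continuity. Take the mixed difference over the pairs $(0,y_i)$ and keep the terms involving $w$. This shows that
$$
f(u,w,y)+f(w,v,y)+f'(w,y)
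$$
is independent of $w$. Comparing $w=u$ with $w=v$ shows that $f(u,u,y)+f'(u,y)$ is independent of $u$. It vanishes at $u=0$, so $f'(w,y)=-f(w,w,y)$. Evaluating the display at $w=u$ now gives (2).

*(c)* Subdivide the link of $\tau$ as in (a), so that a suspension point becomes a vertex. This vertex and $\tau$ span a $(j+1)$-simplex with link of type $\Lambda'$. Apply the formula for $f'$ to that simplex. ∎

### Proof of Lemma 5

*Infinitesimal lengths.* Put
$$
D(u,v,y)=f(u,v,y)-\tfrac12f(u,u,y)-\tfrac12f(v,v,y).
$$
This function is symmetric in $u,v$, vanishes for $u=v$, and is additive along segments by (2).

Take an arrangement for $(p,e,y)\mapsto D(p,p+e,y)$. Its hyperplanes containing $\{e=0\}$ are linear conditions on $e$ alone. The others cut out an arrangement $\mathcal B$ in the $(p,y)$-space $\{e=0\}$. Since $D$ vanishes on that space, each open chamber $C$ of $\mathcal B$ has a positively homogeneous PL function $N_C$ such that
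$$
D(p,p+e,y)=N_C(e)
$$
near $C\times\{0\}$. By symmetry, $N_C$ is even. By additivity and continuity, the formula holds whenever the open segment from $(p,y)$ to $(p+e,y)$ lies in $C$.

*Crossing a wall.* Let $C$ and $C'$ share a facet. Let $n$ be the $p$-part of its normal, oriented toward $C'$, and let $(p_0,y)$ lie in its relative interior. If $n=0$, approaching a short segment in the facet from both sides gives $N_C=N_{C'}$.

If $n\ne0$, take a short $e$ with $n\cdot e>0$ and take $u$ near $p_0-e/2$. Splitting the segment at the wall gives
$$
D(u,u+e,y)=N_{C'}(e)+\big(n\cdot(p_0-u)\big)\,Q(e),\qquad Q(e)=\frac{N_C(e)-N_{C'}(e)}{n\cdot e}.
$$
The gradient in $u$ is $-Q(e)n$. It has only finitely many possible values because $D$ is PL. As $Q$ is continuous and scale-invariant on a half-space, it is constant. By evenness, $N_C-N_{C'}$ is a multiple of $|n\cdot e|$.

*An integral formula.* It follows that
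$$
N_C(e)=N(e)+\sum_\nu\beta_{\nu,C}|\nu\cdot e|
$$
for a fixed $N$ and a fixed finite set of directions. The functions $|\nu\cdot e|$ are linearly independent, so $\beta_{\nu,C}$ changes only across walls whose $n$ is a nonzero multiple of $\nu$. For generic $y$, it is thus a step function $\beta_\nu(t,y)$ of $t=\nu\cdot p$, with at most $|\mathcal B|$ jumps and with values in a fixed finite set. Summing along the segment gives
$$
D(u,v,y)=N(v-u)+\sum_\nu\int\beta_\nu(t,y)\,(H_{\nu\cdot u}-H_{\nu\cdot v})^2\,dt .
$$
Subsequential limits of these step functions give such a formula for every $y$.

We have $f(u,v,y)=D(u,v,y)-D(u,0,y)-D(0,v,y)$, which settles the case $j=1$. For $j\ge2$, subtract the formula at $y=0$, where $D$ vanishes. This removes $N$ and yields
$$
f(u,v,y)=\sum_\nu\int c_\nu(t,y)\,H_{\nu\cdot u}H_{\nu\cdot v}\,dt, \tag{4}
$$
where each $c_\nu(\cdot,y)$ is a right-continuous step function with at most $2|\mathcal B|$ jumps.

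*Reading off coefficients.* Suppose that $\nu\cdot u=\nu\cdot v=t$ and that $\nu'\cdot u\ne\nu'\cdot v$ for the other directions $\nu'$. For small $\varepsilon>0$, the mixed difference of (4) over $(u,u+\varepsilon\nu)$ and $(v,v+\varepsilon\nu)$ equals
$$
\int_t^{t+\varepsilon}c_\nu(s,y)\,ds. \tag{5}
$$
In particular, $c_\nu(\cdot,y)=0$ if some $y_i=0$.

*Using symmetry.* Let $y=(w,y')$ and $\tilde y=(\tilde w,y')$. Let $I_{\nu'}$ be the closed interval between $\nu'\cdot w$ and $\nu'\cdot\tilde w$. Exchanging the second and third arguments in (4) gives
$$
f(u,v,y)-f(u,v,\tilde y)=\sum_{\nu'}\int c_{\nu'}(s,v,y')\,H_{\nu'\cdot u}\,(H_{\nu'\cdot w}-H_{\nu'\cdot\tilde w})\,ds .
$$
For every $v$, this is locally constant in $u$ on the set where $\nu'\cdot u\notin I_{\nu'}$ for all $\nu'$. If $t\notin I_\nu$, the hyperplane $\nu\cdot u=t$ meets this set, because finitely many transverse slabs cannot cover it. By (5), we get $c_\nu(t,y)=c_\nu(t,\tilde y)$.

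The same argument applies to each entry of $y$. So for all but finitely many $t$, the value $c_\nu(t,y)$ depends only on the side of the hyperplane $\nu\cdot p=t$ on which each $y_i$ lies. It vanishes if some $y_i$ lies on the side of the origin. Therefore
$$
c_\nu(t,y)=\gamma_\nu(t)\prod_iH_{\nu\cdot y_i}(t).
$$
Taking all $y_i=R\nu$ and letting $R\to\pm\infty$ shows that $\gamma_\nu$ has finitely many steps. This proves (3). ∎

### Proof of Theorem 1

By Lemma 2 and continuity, $z$ agrees with its collapse on embeddings. It thus suffices to prove the following statement, which we use again below.

**(∗)** *If $G$ is local on $\mathcal K$ and invariant under subdivision on embeddings, then $G$ has the form in Theorem 1 for every $x$, with $c(K)=G(K,0)$.*

For a subdivision $K'$ of $K$, the difference $G(K',x)-G(K,x)$ is a sum of PL functions of simplices of $K$. By Lemma 3, $G$ is invariant under subdivision for every $x$. By (F1), $G(K,0)$ then depends only on the PL type. Also by (F1), each stratum of $K'$ is a subdivision of the corresponding stratum of $K$. Membership of a simplex in a stratum is determined by its link. Hence all functionals $Z_{j,\Lambda}(K_{j,\Lambda},x)$ are local and invariant under subdivision.

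We descend on $j$, starting from $j=k$. Suppose that all components in dimensions above $j$ vanish. By Lemma 4(c), $f_{j,\Lambda}=0$ whenever $\Lambda$ is a suspension. The component of $E_\gamma$ at a maximal $j$-simplex is $(-1)^j$ times the right side of (3). So for every other $\Lambda$, Lemmas 4 and 5 provide a $Z_{j,\Lambda}$ whose component on the $j$-simplices of the stratum is $f_{j,\Lambda}$. For $j=0$, take $g=f_{0,\Lambda}$.

Subtracting these functionals removes all components of dimension $j$ and leaves $G(K,0)$ unchanged. After the step $j=0$, only $G(K,0)$ remains. ∎

### Proof of Proposition 1

Vertices store $\nu\cdot x_v$. Suppose that every $(j-1)$-simplex $\tau$ stores $a_\tau=t_\nu(\tau)$. At least $j$ of the $j+1$ facets of a $j$-simplex $\sigma$ have the maximal value $t_\nu(\sigma)$. If $\bar a$ is the mean over all facets, then
$$
t_\nu(\sigma)=\bar a+\frac1{2j}\sum_{\tau\in\partial\sigma}|a_\tau-\bar a| .
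$$
One round computes $\bar a$, and a second computes this expression. After $2k$ rounds, read out $(-1)^{\dim\sigma}\operatorname{ReLU}(t-t_\nu(\sigma))$. ∎

### Proof of Theorem 2

Proposition 1 shows that (ii) implies (i). For the converse, we need the effect of a small bump on the ECT.

**Lemma 6 (Bumps).** *Let $\tau$ be a $k$-simplex of an embedded closed $k$-manifold. In some subdivision, let $Y$ be a full subcomplex in the interior of $\tau$. Move the vertices of $Y$ by $-\delta\nu$, with $\delta>0$ small.*

*(a) If $\tau$ lies in the hyperplane $\nu\cdot p=t$, then $\mathrm{ECT}(\nu,\cdot)$ changes by $\chi(Y)\mathbf 1_{[t-\delta,t)}$.*

*(b) If no edge of the subdivision in $\tau$ is orthogonal to $\nu'$, then $\mathrm{ECT}(\nu',\cdot)$ does not change.*

*Proof.* In (a), exactly the simplices of $Y$ change their entry time, from $t$ to $t-\delta$. For (b), assign each simplex in $\tau$ to its highest vertex, as in Banchoff (1967). A small displacement preserves this assignment. The simplices assigned to an interior vertex have signed count $1-\chi(\text{lower link})$. This is zero because $\tau$ is flat, so that the lower link is homotopy equivalent to a hemisphere. All other simplices keep their entry times. ∎

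Assume (i). A *torus* means a complex that is PL homeomorphic to $S^{k-1}\times S^1$, so its Euler characteristic is zero. Let $T_n$ be the product of $\partial\Delta^k$ with an $n$-cycle, with the same staircase triangulation on each period. It embeds in $\mathbb R^{k+1}$: rotate $\Delta^k$ through $n$ equal steps about a disjoint axis of codimension two, and join consecutive boundaries by convex prisms.

Supports are nowhere dense because $k<d$. Hence $(K,x)\sqcup(T,q)$ is admissible whenever $(K,x)$ is admissible and $T$ is embeddable.

**Step 1: Constant tori are invisible.** We claim that
$$
F\big((K,x)\sqcup(T,q)\big)=F(K,x) \tag{6}
$$
for every admissible $(K,x)$, every embeddable torus $T$, and every point $q$.

By (F1), the left side does not depend on $T$. Call it $P(q)$. For large $n$ we have $z(T_n,q)=n\,s(q)$, where $s(q)$ is the contribution of one period. Thus $P(q)=\rho(z(K,x)+n\,s(q))$ for all large $n$. Since $\rho$ and $s$ are PL, there is a finite set $A$ such that $\nabla P\in nA$ almost everywhere, for all large $n$. This forces $\nabla P=0$, so $P$ is constant.

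It remains to check one value of $q$. Let $p$ be the image of the barycenter of a $k$-simplex $\tau$. Subdivide $\tau$ by $i$ concentric homothetic copies of itself, with staircase triangulations on the shells. Shrinking all copies to the barycenter gives a limit of subdivisions $(K_i,x_i)$ in which every new vertex sits at $p$. For large $i$, locality gives
$$
z(K_{i+n},x_{i+n})=z(K_i,x_i)+n\,s(p).
$$
Hence $P(p)=F((K_i,x_i)\sqcup(T_n,p))=F(K_{i+n},x_{i+n})=F(K,x)$.

**Step 2: We may assume that $z(T,q)=0$ for all embeddable tori.** Let $U$ be the span of the vectors $z(T,q)$, and choose a basis $(u_i)$ among them. Fix an arrangement for $\rho$. Choose a positive integer combination $u$ of the $u_i$ that is transverse to every hyperplane not parallel to $U$. Let $\Omega$ be the intersection of the open sides of these hyperplanes into which $u$ points. Every ray in direction $u$ eventually stays in $\Omega$.

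Only hyperplanes parallel to $U$ meet $\Omega$, so the derivative of $\rho$ along $U$ is constant on $\Omega$. By (6), $\rho$ has equal values at $z(K,x)+nu$ and $z(K,x)+nu+u_i$. This derivative is therefore zero. It follows that
$$
\bar\rho(\zeta)=\lim_{n\to\infty}\rho(\zeta+nu)
$$
defines a PL function on $\mathbb R^m/U$, and (6) gives $F=\bar\rho(z)$ on admissible pairs. We replace $z$ by $z\bmod U$ and $\rho$ by $\bar\rho$.

**Step 3: The constant term.** We claim that there is a vector $a$ such that
$$
z(\operatorname{sd}^rK,0)=a\,\chi(K) \tag{7}
$$
for every closed $k$-manifold $K$, once $r$ is large in terms of the maximal vertex degree of $K$.

Write $c_r(K)$ for the left side. Share the summand of each simplex equally among the vertices in the label of its barycenter. As in Lemma 2, for large $r$ this gives $c_r(K)=\sum_v\alpha_r(\operatorname{lk}v)$, where $\alpha_r$ depends only on the isomorphism type. By (F2) and Step 2, each torus satisfies $c_r(T)=0$ for large $r$.

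Let $\Sigma$ be a PL $k$-sphere. Form the connected sum of $\operatorname{sd}^2\Sigma$ with a fixed torus, along a fixed small simplex in the interior of a $k$-simplex of $\Sigma$. The result is a torus. The links that change do not depend on $\Sigma$, so neither does the change in $c_r$. Hence any two spheres have the same value of $c_r$ for large $r$. Comparing $\Sigma$ with $\operatorname{sd}\Sigma$ shows that this value is eventually a constant $b$.

Let $O_j$ be the $j$-fold join of $S^0$, let $n_j$ be the number of $j$-simplices of $K$, and put
$$
X_j=\sum_{\dim\tau=j}\alpha_r(O_j*\operatorname{lk}\tau).
$$
Then $X_0=c_r(K)$ and $X_{k+1}=0$. A degree bound leaves only finitely many $k$-spheres $O_{j+1}*\operatorname{lk}\tau$. Summing $c_r$ over them gives, for large $r$,
$$
2(j+1)X_j+(j+2)X_{j+1}=b\,n_j .
$$
Thus $c_r(K)=b\,\lambda(n_0,\dots,n_k)$ for a fixed linear form $\lambda$. Since $c_r(\operatorname{sd}K)=c_{r+1}(K)$, this expression is invariant under $\operatorname{sd}$.

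Barycentric subdivision acts on face numbers by a triangular matrix with the distinct eigenvalues $1!,\dots,(k+1)!$, and $\chi$ is a left eigenvector for the eigenvalue $1$. Expand $\lambda$ in left eigenvectors and iterate $\operatorname{sd}$. All terms except the multiple of $\chi$ must vanish on $K$, which proves (7).

**Step 4: The head ignores small remeshings.** For an embeddable torus $T$ and small $\varepsilon\ge0$, we have $z(T,q+\varepsilon y)=\varepsilon z_q(T,y)$, with $z_q$ PL in $y$. Let $W$ be the span of all differences
$$
z_q(T',y)-z_q(T,y),
$$
where $q\in\mathbb R^d$, $y$ is an embedding, and $T'$ is a subdivision of $T$. Let $\mathcal R$ be the finite set of affine pieces of $\rho$ that are constant along $W$. We claim that for every admissible pair,
$$
F(K,x)\in\{\rho'(z(K,x)):\rho'\in\mathcal R\}. \tag{8}
$$

Choose finitely many differences that span $W$, and call the triples $(q,T,y)$ and $(q,T',y)$ occurring in them *probes*. After a small perturbation, the support of each $y$ avoids the origin. By continuity, it suffices to prove (8) for embedded pairs whose support avoids all the points $q$. Adding a probe at a small scale $\varepsilon$ gives another such pair and adds $\varepsilon z_q(T,y)$ to $z$.

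If some probe vector is transverse to a hyperplane of $\rho$ through the current value of $z$, add that probe at a very small scale. This lowers the number of hyperplanes through $z$. After finitely many steps we reach a value $z'$ in a cell $C$ that is parallel to all probe vectors and has $z(K,x)$ in its closure.

Let $\rho'$ be an affine piece that agrees with $\rho$ on $C$. Adding either $(q,T,y)$ or $(q,T',y)$ at a small scale keeps $z'$ in $C$, and the two results have the same support. So $\rho'$ is constant along $W$. By continuity $F(K,x)=\rho'(z(K,x))$, which proves (8).

**Step 5: Gluing the weights.** Let $\bar z=z\bmod W$, and let $G$ be its collapse. On embeddable tori, the functional
$$
G_q(T,y)=\lim_{\varepsilon\downarrow0}G(T,q+\varepsilon y)/\varepsilon
$$
is local. By the definition of $W$ and Lemma 2, it equals $z_q\bmod W$ on embeddings and is invariant under subdivision there. By (∗), it is an ECT functional. Since $\chi(T)=0$, translating the coordinates only translates the weight. So for each $q$ there is a weight $\gamma^q$ such that $G(T,x)=E_{\gamma^q}(T,x)$ for every embeddable torus $T$ and all $x$ near the constant map $q$.

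As in (5), small mixed differences in the vertices of one $k$-simplex recover $\gamma^q_\nu$ near $\nu\cdot q$ from the germ of $G(T,\cdot)$ at $q$. Hence, for $q'$ near $q$, the functions $\gamma_\nu^{q'}$ and $\gamma_\nu^q$ agree near $\nu\cdot q'$. The hyperplane $\nu\cdot q=t$ is connected, so the germ of $\gamma^q_\nu$ at $t$ is the same for all its points $q$. These germs glue to a function $\gamma_\nu$.

For a fixed $T$, the germ of $G(T,\cdot)$ at $q$ is constant up to translation as $q$ ranges over a cell of a finite arrangement in $\mathbb R^d$. So $\gamma_\nu(\nu\cdot q)$ is constant on each cell, and is nonzero there for only finitely many $\nu$. Thus $\gamma$ is a weight. On every embeddable torus,
$$
G=E_\gamma\ \text{ near each constant map, and }\ \bar z=E_\gamma\ \text{ on embeddings near it.} \tag{9}
$$

**Step 6: Finitely many values.** Let $(K,x)$ be embedded. Let $M$ be the $s$-th barycentric subdivision of the $n$-th edgewise subdivision of $K$. By (F3), the edgewise subdivisions have only finitely many types of vertex links as $n$ varies. Each type occurs in a torus: suspend the link, and take a connected sum with a torus away from one pole. By (F2), we can therefore fix $s$ so that, for every $n$, each vertex star of $M$ occurs in one of finitely many embeddable tori. Enlarging $s$, we also get $G(M,0)=a\chi(K)\bmod W$ from (7).

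The functional $G-E_\gamma$ is local, so its change when one vertex moves is determined by the star of that vertex. By (9) and compactness, this change is zero whenever the old and new stars lie in a sufficiently small ball inside a fixed bounded region. For large $n$, all stars of $(M,\theta x)$ with $0\le\theta\le1$ are that small. Moving vertices one at a time in small steps shows that $(G-E_\gamma)(M,\theta x)$ is constant in $\theta$. Thus
$$
G(M,x)=a\chi(K)+E_\gamma(K,x)\quad\text{modulo } W.
$$
Apply (8) to $(\operatorname{sd}^rM,x^*)$, which is a limit of subdivisions of $(K,x)$. We obtain
$$
F(K,x)\in\{\rho'(a\chi(K)+E_\gamma(K,x)):\rho'\in\mathcal R\}. \tag{10}
$$

**Step 7: Tori realize every value of $E_\gamma$.** Let $V$ be the span of the values of $\gamma$. It contains all values of $E_\gamma$. Put $A_\nu(T,y)=\int\mathrm{ECT}(T,y)(\nu,t)\,dt$. If no $\gamma_\nu$ jumps at $\nu\cdot q$, then for small $\varepsilon$,
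$$
E_\gamma(T,q+\varepsilon y)=\varepsilon\sum_\nu\gamma_\nu(\nu\cdot q)A_\nu(T,y). \tag{11}
$$
We claim that these vectors, with $y$ ranging over embeddings, generate $V$ as a convex cone.

Fix a direction $\nu$ of $\gamma$. Since $k\ge2$, we may take $Y$ in Lemma 6 to be a point or a theta graph, so that $\chi(Y)=\pm1$. Use a generic invertible affine map that carries $\tau$ into $\nu^\perp$. Then the bump changes $A_\nu$ by $\pm\delta$ and leaves $A_{\nu'}$ unchanged for the other directions of $\gamma$.

A fixed compact part of the interior of $\tau$ has room for $n$ disjoint homothetic copies of this bump, at a scale proportional to $n^{-1/k}$. For large $n$ the result is still an embedded torus. By additivity of $\chi$, the change in $A_\nu$ is proportional to $\pm n^{1-1/k}$, which is unbounded, while the other $A_{\nu'}$ stay fixed. So the closure of the cone contains every value of $\gamma_\nu$ with both signs. A dense convex cone in $V$ equals $V$, which proves the claim.

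Choose finitely many triples $(q_j,T^j,y^j)$ whose sums $e_j$ in (11) generate $V$ as a cone. The map $(q,\varepsilon)\mapsto z(T^j,q+\varepsilon y^j)$ is PL and vanishes at $\varepsilon=0$. After moving $q_j$ to a generic nearby point, there are thus vectors $w_j$ such that
$$
z(T^j,q+\varepsilon y^j)=\varepsilon w_j,\qquad E_\gamma(T^j,q+\varepsilon y^j)=\varepsilon e_j
$$
for all $q$ near $q_j$ and all small $\varepsilon\ge0$.

Every nonempty open set has room for $n$ disjoint copies at a scale proportional to $n^{-1/d}$. We can therefore add tori of each type $j$, disjoint from each other and from a given support, with any prescribed sum of scales $\varepsilon_j\ge0$. Applying (10) to the union gives
$$
\rho\Big(z(K,x)+\sum_j\varepsilon_jw_j\Big)\in\Big\{\rho'\Big(a\chi(K)+E_\gamma(K,x)+\sum_j\varepsilon_je_j\Big):\rho'\in\mathcal R\Big\}. \tag{12}
$$
By continuity, this holds for all admissible pairs.

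**Step 8: Shrinking the input.** Choose PL functions $\varepsilon_j\colon V\to[0,\infty)$ with $\varepsilon_j(0)=0$ and $\sum_j\varepsilon_j(e)e_j=e$. To construct them, write each vector of a basis and its negative as nonnegative combinations of the $e_j$, and use the positive and negative parts of the coordinates of $e$.

Let $(K,x)$ be embedded. After subdividing, we may assume that $z(K,0)=a\chi(K)$ by (7). The function
$$
\theta\longmapsto\rho\Big(z(K,\theta x)+\sum_j\varepsilon_j\big(E_\gamma(K,x)-E_\gamma(K,\theta x)\big)\,w_j\Big)
$$
is continuous on $[0,1]$. By (12), its values lie in a finite set that does not depend on $\theta$. It is therefore constant. Comparing $\theta=1$ with $\theta=0$ gives
$$
F(K,x)=\rho\Big(a\chi(K)+\sum_j\varepsilon_j\big(E_\gamma(K,x)\big)\,w_j\Big). \tag{13}
$$
The right side is a fixed PL function of $\chi$ and $E_\gamma$. Lemma 1 now gives (ii). ∎

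### Proof of Corollary 1

*(a)* For the boundary of a $(k+1)$-simplex, $\mathrm{ECT}(\nu,\cdot)$ equals $0$ below the lowest vertex, $\chi(S^k)$ from the highest vertex on, and $1$ in between. Theorem 2 involves only finitely many directions. Choose a $k$-simplex on which none of their height functions is constant, and add a vertex very close to its barycenter. This vertex is neither highest nor lowest in any of these directions. Moving it slightly changes the shape but none of the outputs.

*(b)* The samples $S_{\nu,t}$ are continuous, and they separate supports because the ECT is injective. By the Stone–Weierstrass theorem, polynomials in them are dense among the continuous functions that depend only on the support. ReLU MLPs approximate these polynomials on compact sets, and Proposition 1 applies. ∎

### Proof of Theorem 3

Let $k=2$, and keep the notation of the proof of Theorem 2. By (13), it suffices to show that $\gamma=0$.

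Consider a large patch of the regular triangular grid. If all its vertices sit at $p$, each state, message, and input to a map of the network is a PL function $\mathsf a(p)$. This function depends only on the stage of the computation and on the dimension of the simplex. Choose $q$ generic. Then these finitely many functions are affine near $q$, and every hyperplane of the next map that contains $\mathsf a(q)$ also contains $\mathsf a(p)$ for all $p$ near $q$. Each map $\omega$ of the network therefore satisfies
$$
\omega(\mathsf a(p)+\xi)=\omega(\mathsf a(p))+\omega'(\xi) \tag{14}
$$
for $p$ near $q$ and small $\xi$, with $\omega'$ independent of $p$.

Place the patch near $q$ by an affine map, and let $p_\sigma$ be the barycenter of $\sigma$. Then displace the central vertex slightly. We claim that, away from the boundary of the patch, every state has the form $\mathsf a(p_\sigma)+\xi_\sigma$, where $\xi_\sigma$ depends on the displacement but not on the affine map.

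This holds initially, and each map preserves it by (14). Summation also preserves it, since the barycenters of the facets of $\sigma$ average to $p_\sigma$, and so do those of its cofaces. The latter holds because vertices and edge midpoints are centers of symmetry of the grid. Hence the change in $z$ caused by the displacement does not depend on the affine map.

Now put the patch inside a triangle of a small embedded torus near $q$, and displace the central vertex by $-\delta\nu$. By (9) and Lemma 6, the change in $\bar z$ is $\delta\gamma_\nu(\nu\cdot q)$ if the triangle is orthogonal to $\nu$ and otherwise generic. The change is $0$ if the triangle is fully generic. The two changes agree, so $\gamma_\nu(\nu\cdot q)=0$ for generic $q$. Thus $\gamma=0$, and (13) gives $F=\rho(a\chi)$. ∎
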